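# Iterated Minimal I-Maps of Bayesian Network Structures and the Complexity of Edge Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Bayesian network structures arise from a given one by repeatedly taking minimal I-maps. They are exactly the structures reachable from it by edge reversals. When the given structure contains the compelled edges of the target, we characterise reachability by a connectivity condition, and show that linearly many repetitions are sufficient and sometimes necessary. We give two applications. The first identifies the targets for which the edge additions of Meek's conjecture can always be replaced by reversals. The second shows that reachability is NP-complete in general, even at bounded degree, and that so is recognising a minimal I-map of a minimal I-map.

## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG), from which conditional independencies are read by *d-separation* [11]. A DAG $\mathcal H$ is an *I-map* of a DAG $\mathcal G$ if every independency of $\mathcal H$ holds in $\mathcal G$. It is a *minimal* I-map if the deletion of any edge destroys this property.

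Forbes [6] studied the class $\mathcal M(\mathcal G)$ of all minimal I-maps, and showed that within it the minimal I-map relation partially orders the equivalence classes. On the set of all DAGs, however, the relation is not transitive. A network which is reordered twice may acquire edges that a single reordering would have avoided. This raises the question of which structures repeated reordering can produce.

The question also concerns a gap between two theorems of Chickering. Reversals of covered edges generate the DAGs equivalent to $\mathcal G$ [2], and together with edge additions they generate all its I-maps [3]. Both sets can be recognised in polynomial time. Between them lies the set generated by the ordinary edge reversals used in inference [14]. To our knowledge its recognition has not been studied.

In Section 3 we show that this set is the one produced by repeated reordering. We characterise its members whose compelled edges already lie in $\mathcal G$, and bound the number of reorderings they need.

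In Section 4 we first determine when edge additions can be dispensed with. We then show that, unless P = NP, the whole set has no efficiently testable characterisation.

## 2 Preliminaries

DAGs which are compared share a set of $n\ge2$ variables. We write $\Pi_{\mathcal G}(x)$ for the parents of $x$, and call $\Pi_{\mathcal G}(x)\cup\{x\}$ its *family*. The subgraph induced on $W$ is $\mathcal G[W]$. Connectivity refers to the skeleton, and a *bridge* is an edge lying on no cycle of the skeleton.

An edge $x\to y$ may be *reversed* if there is no other directed path from $x$ to $y$. Putting $P=(\Pi(x)\cup\Pi(y))\setminus\{x\}$, the reversal gives $y$ the parents $P$ and $x$ the parents $P\cup\{y\}$. The edge $x\to y$ is *covered* if $\Pi(y)=\Pi(x)\cup\{x\}$, which is exactly when its reversal creates no adjacency. A reversal removes no adjacency, preserves the connected components, and leaves the edge $y\to x$ covered.

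A DAG is *perfect*, or decomposable, if every family is a clique. An ordering of an undirected graph is *perfect* if directing the edges along it gives a perfect DAG. We say that a DAG *fits* an undirected graph $\Gamma$ if each of its families is a clique of $\Gamma$.

We use the following known facts.

**P1** [11]. For each ordering $\theta$, exactly one minimal I-map of $\mathcal G$ has $\theta$ as a topological sort. This *boundary DAG* $\mathcal G_\theta$ contains $a\to b$ if and only if $a$ precedes $b$ and they are d-connected in $\mathcal G$ given the other predecessors of $b$. It is computable in polynomial time, and is a subgraph of every I-map with topological sort $\theta$.

**P2** [18]. *Equivalent* DAGs, those with the same independencies, are those with the same skeleton and v-structures. If $\mathcal H$ is an I-map of $\mathcal G$, then its skeleton contains that of $\mathcal G$. If moreover $a-c-b$ is a path of $\mathcal G$ with $a,b$ non-adjacent in $\mathcal H$, then $c$ is a collider on this path in both DAGs or in neither. (A set separating $a$ from $b$ in $\mathcal H$ must block the path in both.)

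**P3** [2]. Two DAGs are equivalent exactly when they are linked by covered reversals. Since any reversal amounts to some edge additions followed by a covered reversal, it produces an I-map.

**P4** [12]. Every minimal I-map of $\mathcal G$ is obtainable from $\mathcal G$ by reversals. Algorithms for this were proposed by Matzkevich and Abramson [8] and by Forbes [6]. Peña [12] corrected the former and gave a complete proof.

**P5** [1]. An edge of $\mathcal H$ is *compelled* if it has the same direction in all equivalent DAGs, and is *reversible* otherwise. The connected components of the graph of reversible edges are the *chain components*. Each chain component $\tau$ induces a chordal graph $\Gamma_\tau$ in the skeleton and contains no compelled edge. Its members all have the same set $\Pi(\tau)$ of parents outside $\tau$. The chain components can be ordered so that compelled edges point forwards. The DAGs equivalent to $\mathcal H$ are those obtained by keeping the compelled edges and giving each $\Gamma_\tau$ any perfect orientation.

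**P6** [16]. In a chordal graph, any ordering of any clique is the beginning of a perfect ordering.

**P7** [7]. If $a$ and $b$ are d-connected given $Z$, then they are joined by a path avoiding $Z$ in the *moral graph*, the undirected graph formed by making every family a clique.

The closest earlier work is that of Shachter, Andersen and Poh [15], who build on Chyu [4]. They show that reversals preserve perfectness, and can take a DAG to a *subgraph* of a target decomposable I-map. We require the target to be reached exactly. Matzkevich and Abramson [9] show that it is NP-hard to minimise the number of reversals, or of new edges, needed to give two DAGs a common ordering. In our problem the final DAG is given and there is no bound on the number of reversals.

## 3 Iterated Minimal I-Map Class

We call the passage from a DAG to one of its minimal I-maps a *round*. This section studies the DAGs obtainable in several rounds. Its theorems are proved in Appendix A.

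**Definition 1** *Let $\mathcal M^0(\mathcal G)=\{\mathcal G\}$, and let $\mathcal M^{k+1}(\mathcal G)$ consist of the minimal I-maps of the members of $\mathcal M^k(\mathcal G)$. The* iterated minimal I-map class *of $\mathcal G$ is $\mathcal M^*(\mathcal G)=\bigcup_k\mathcal M^k(\mathcal G)$.*

These sets increase with $k$, because every DAG is a minimal I-map of itself. The converse of P4 fails for one round, but it holds once iteration is allowed.

**Theorem 1** *$\mathcal H\in\mathcal M^*(\mathcal G)$ if and only if some sequence of edge reversals takes $\mathcal G$ to $\mathcal H$. In that case, if $\mathcal H$ has $r$ more edges than $\mathcal G$, then $\mathcal H\in\mathcal M^{r+1}(\mathcal G)$.*

Every member of $\mathcal M^*(\mathcal G)$ is thus an I-map of $\mathcal G$ with the same connected components. These conditions are not sufficient. Let $\mathcal H$ consist of $a\to b\to d$ and $a\to c\to d$, and let $\mathcal G$ omit $c\to d$. An edge created by a reversal lies in a triangle, so $\mathcal H$ cannot be reached.

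The missing edge in this example is compelled. When no compelled edge is missing there is an exact condition.

**Theorem 2** *Let $\mathcal H$ be an I-map of $\mathcal G$, and suppose every compelled edge of $\mathcal H$ is an edge of $\mathcal G$. Then $\mathcal H\in\mathcal M^*(\mathcal G)$ if and only if $\mathcal G[\tau]$ is connected for every chain component $\tau$ of $\mathcal H$. In that case $\mathcal H\in\mathcal M^{2n-3}(\mathcal G)$.*

The rounds are found by applying the following function to each chain component with at least two variables.

> **Function** *FillExchange*: *DAG* × *DAG* → *DAG*
>
> *FillExchange*$(\mathcal D,\mathcal P)$
>
> Here $\mathcal P$ is a perfect DAG on $m\geq2$ variables with skeleton $\Gamma$, and $\mathcal D$ is a connected DAG which fits $\Gamma$.
>
> 1. Let $\langle v_1,\dots,v_m\rangle$ be a topological sort of $\mathcal D$, and let $V_i=\{v_1,\dots,v_i\}$.
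>    **for** $i=3$ **to** $m$ **do**
>    - Choose a perfect ordering $\theta$ of $\Gamma[V_i]$ beginning with $v_i$.
>    - Replace $\mathcal D[V_i]$ by $(\mathcal D[V_i])_\theta$.
> 2. Let $\sigma=\langle p_1,\dots,p_m\rangle$ be a topological sort of $\mathcal P$.
>    **for** $i=3$ **to** $m$ **do**
>    - List $p_i$, and then $\Pi_{\mathcal P}(p_i)$ in order of non-increasing distance from $p_i$ in the skeleton of $\mathcal D$.
>    - Extend this list to a perfect ordering $\theta$ of $\Gamma$, and set $\mathcal D=\mathcal D_\theta$.
> 3. **return** $\mathcal D_\sigma$.

Step 1 removes the v-structures by bringing their heads to the front, much as evidence propagation does in [15]. Step 2 joins each $p_i$ to its intended parents, and step 3 sets the directions.

As an example, let $\mathcal D$ be the star $x\to a$, $x\to b$, $x\to c$, and let $\mathcal P$ have the further edges $a\to b$ and $a\to c$. The star is perfect, so step 1 may be skipped. The remaining rounds are these.

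| ordering | resulting edges |
|---|---|
| $\langle b,a,x,c\rangle$ | $b\to a,\ b\to x,\ a\to x,\ x\to c$ |
| $\langle c,a,x,b\rangle$ | $c\to a,\ c\to x,\ a\to x,\ a\to b,\ x\to b$ |
| $\langle x,a,b,c\rangle$ | $x\to a,\ x\to b,\ x\to c,\ a\to b,\ a\to c$ |

Larger stars show that no fixed power of the minimal I-map relation is transitive. For perfect DAGs we obtain the exact worst case.

**Theorem 3** *If $\mathcal G$ is perfect, then $\mathcal M^*(\mathcal G)=\mathcal M^{n-1}(\mathcal G)$, and this is the set of perfect I-maps of $\mathcal G$ with the same connected components. For every $n\ge3$ there is a perfect $\mathcal G$ with $\mathcal M^{n-2}(\mathcal G)\ne\mathcal M^*(\mathcal G)$.*

## 4 Applications

We now turn to the role of edge additions, and then to the general problem of recognising $\mathcal M^*(\mathcal G)$. The theorems of this section are proved in Appendix B.

### 4.1 Eliminating Edge Additions

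Meek [10] conjectured, and Chickering [3] proved, that any I-map $\mathcal H$ of $\mathcal G$ can be reached by covered reversals and edge additions. Such a sequence uses one addition for every extra edge of $\mathcal H$. Far fewer may be needed if all reversals are allowed.

**Theorem 4** *Under the hypotheses of Theorem 2, let $c_\tau$ be the number of connected components of $\mathcal G[\tau]$. The least number of additions in a sequence of edge reversals and edge additions from $\mathcal G$ to $\mathcal H$ is $\sum_\tau(c_\tau-1)$.*

Additions are always needed to join different connected components. The next theorem identifies the targets for which they are never needed otherwise. These include all decomposable DAGs.

**Theorem 5** *The following are equivalent for a DAG $\mathcal H$.*

1. *$\mathcal H\in\mathcal M^*(\mathcal G)$ whenever $\mathcal H$ is an I-map of $\mathcal G$ with the same connected components.*
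2. *Every compelled edge of $\mathcal H$ is a bridge.*

### 4.2 Identifying Reachability

One round is easy to recognise: we take a topological sort $\theta$ of $\mathcal H$ and test whether $\mathcal H=\mathcal G_\theta$. The problem becomes hard at the second round.

**Theorem 6** *Deciding whether $\mathcal H\in\mathcal M^*(\mathcal G)$ is NP-complete, and so is deciding whether $\mathcal H\in\mathcal M^k(\mathcal G)$ for any fixed $k\ge2$. Both statements hold even when $\mathcal H$ is an I-map of $\mathcal G$ and all degrees are bounded by an absolute constant.*

We describe the reduction in three parts.

#### 4.2.1 Tokens

A *token* is a pair of parentless variables, and another variable *holds* the token if both are among its parents. When an edge between two non-token variables is reversed, each of them ends up with all the tokens that either held.

A reversal therefore behaves like a telephone call in the gossip problem, where recognising the attainable states of knowledge was shown to be NP-complete by Fenner, Johnson and Kambites [5]. We need a separate reduction, since here only adjacent variables can call each other and each call alters the graph.

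#### 4.2.2 Demands

Satisfiability is NP-complete for formulas $\varphi$ with at most three literals per clause and at most three occurrences of each proposition [17]. Call the clauses and propositions of $\varphi$ its *sites*. Each occurrence $e$ has two sites, its clause and its proposition. Let $E_v$ be the set of occurrences at site $v$.

A *demand* is a set of occurrences together with a site which *owns* it. A clause $v$ owns the single demand $E_v$. A proposition owns one demand for each pair consisting of a positive and a negative occurrence of it.

An *allocation* $f$ sends each occurrence to one of its two sites. It is *feasible* if every demand contains an occurrence sent to its owner.

A feasible allocation exists exactly when $\varphi$ is satisfiable. Given a satisfying assignment, send true occurrences to their clauses and false ones to their propositions. Conversely, under a feasible allocation the occurrences sent to clauses meet every clause and include no complementary pair, so they can all be made true.

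#### 4.2.3 The Two Structures

We use one token for each demand, and two tokens $\alpha_v,\beta_v$ for each site. Let $C_e$ be the set of demands containing $e$, and $O_v$ the set of demands owned by $v$. For an occurrence $e$ with sites $v,v'$, and for a site $v$, put

$$X_e=C_e\cup\{\alpha_v,\alpha_{v'}\},\qquad T_v=\{\alpha_v\}\cup\bigcup_{e\in E_v}C_e .$$

Note that $O_v\subseteq T_v$.

The non-token variables are $x_e,u_e$ for each occurrence, $w_v,y_v$ for each site, and $z_{e,v}$ for each $e\in E_v$. Fix an order $<$ on the occurrences. The table defines $\mathcal G$ and $\mathcal H$, with $g$ ranging over $E_v$.

| variable | tokens in $\mathcal G$ | other parents in $\mathcal G$ | tokens in $\mathcal H$ | other parents in $\mathcal H$ |
|---|---|---|---|---|
| $x_e$ | $C_e$ | none | $X_e$ | $u_e$ |
| $u_e$ | $X_e$ | $x_e$ | $X_e$ | none |
| $z_{e,v}$ | $\{\alpha_v\}$ | $x_e$ | $T_v\cup\{\beta_v\}$ | $w_v$, $y_v$, all $x_g$, all $z_{g,v}$ with $g<e$ |
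| $w_v$ | $T_v\setminus O_v$ | all $z_{g,v}$ | $T_v$ | all $x_g$ |
| $y_v$ | $T_v\cup\{\beta_v\}$ | $w_v$, all $x_g$, all $z_{g,v}$ | $T_v\cup\{\beta_v\}$ | $w_v$, all $x_g$ |

The variable $w_v$ has to collect the tokens $O_v$ from the variables $x_e$. The tokens $\alpha_v$ prevent any $x_e$ from serving both of its sites. The variables $u_e$ and $y_v$ make the final DAG independent of which site was served, and $\beta_v$ prevents $w_v$ from taking its tokens from $y_v$.

We shall show that $\mathcal H\in\mathcal M^2(\mathcal G)$ when $\varphi$ is satisfiable, and that $\mathcal H\notin\mathcal M^*(\mathcal G)$ when it is not.

## 5 Conclusion

The transitive closure of the minimal I-map relation is reachability by edge reversal. When the compelled edges of the target are already present, reachability is a matter of connectivity within chain components, and the *FillExchange* function attains the target in linearly many rounds. This led to the exact class of targets for which reversals can replace edge additions.

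In general, reachability is NP-complete from the second round onwards, although equivalence, the minimal I-map relation and the I-map relation are all easy to test.

We have not determined the largest number of rounds needed when $\mathcal G$ and $\mathcal H\in\mathcal M^*(\mathcal G)$ are unrestricted. By Theorems 1 and 3 it lies between $n-1$ and $\binom n2+1$ for $n\ge 3$.

## Appendix A

We prove the theorems of Section 3, beginning with a test for minimality.

**Lemma 1** *An I-map $\mathcal H$ of $\mathcal G$ is minimal if, for each edge $a\to b$ of $\mathcal H$, one of the following holds in $\mathcal G$:*

- *(i) $a$ and $b$ are adjacent;*
- *(ii) $a$ and $b$ have a common child belonging to $\Pi_{\mathcal H}(b)$;*
- *(iii) $a$ is adjacent to a parent of $b$ which is not in $\Pi_{\mathcal H}(b)$.*

*Proof.* Each case gives a path in $\mathcal G$ from $a$ to $b$ which is active given $\Pi_{\mathcal H}(b)\setminus\{a\}$. That set d-separates $a$ from $b$ once $a\to b$ is deleted from $\mathcal H$, so the deletion does not leave an I-map. ∎

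**Proof of Theorem 1.** The reversal of $x\to y$ gives an I-map by P3. Its new adjacencies into $x$ satisfy (ii) through $y$, and those into $y$ satisfy (iii) through $x$. All its other edges satisfy (i). Thus every reversal is a round. Conversely, every round is a sequence of reversals by P4.

Now take a shortest sequence of rounds from $\mathcal G$ to $\mathcal H$. A round which adds no edge consists of covered reversals, so its input and output have the same minimal I-maps. Unless it is the last round it can be omitted. Hence there are at most $r+1$ rounds. ∎

Call $W$ a *block* of a DAG if its members are consecutive in some topological sort and all have the same parents outside $W$.

**Lemma 2** *Let $W$ be a block of $\mathcal K$. A reversal in $\mathcal K[W]$ is also a reversal in $\mathcal K$, and changes nothing else. Replacing $\mathcal K[W]$ by one of its minimal I-maps gives a minimal I-map of $\mathcal K$.*

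*Proof.* Directed paths between members of $W$ stay in $W$, and the outside parents are shared. This proves the first statement, and $W$ remains a block afterwards.

By P3 and P4, the replacement therefore gives an I-map $\mathcal K'$ of $\mathcal K$. Reordering $W$ in place gives a topological sort $\theta$ of $\mathcal K'$, and $\mathcal K_\theta\subseteq\mathcal K'$ by P1.

An edge of $\mathcal K'$ not inside $W$ joins variables adjacent in $\mathcal K$, so it lies in $\mathcal K_\theta$. For an edge $a\to b$ inside $W$, some path of $\mathcal K[W]$ from $a$ to $b$ is active given the other predecessors of $b$ in $W$. It stays active in $\mathcal K$ when we also condition on the predecessors outside $W$, since none of them is on the path. Hence $\mathcal K'=\mathcal K_\theta$. ∎

For perfect DAGs the next lemma is the path description of fill-in due to Rose, Tarjan and Lueker [13]. We need to allow one exceptional family.

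**Lemma 3** *Suppose that every variable of $\mathcal D$, except possibly the first in $\theta$, has pairwise adjacent parents. For $a$ preceding $b$, the edge $a\to b$ is in $\mathcal D_\theta$ if and only if the moral graph of $\mathcal D$ has a path from $a$ to $b$ whose interior variables all follow $b$. Moreover $\mathcal D_\theta$ is perfect. If $\mathcal D$ fits $\Gamma$ and $\theta$ is a perfect ordering of $\Gamma$, then $\mathcal D_\theta$ fits $\Gamma$.*

*Proof.* An edge yields such a path by P1 and P7. Conversely, take a shortest such path. It has no chord in the moral graph.

Let $y$ be first in $\theta$. A moral edge absent from the skeleton of $\mathcal D$ joins two parents of $y$. The path contains at most two members of the family of $y$, since this family is a moral clique. So it uses at most one such edge, and if it uses one then $y$ is not on it. Replace that edge, if present, by the two edges into $y$.

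No original interior variable is a collider on the resulting path, as this would give a chord, and none precedes $b$. If $y$ was inserted, it is a collider and is a predecessor of $b$ other than $a$. The path is therefore active, and $a\to b$ is an edge by P1.

Let $a,a'$ be parents of $b$ in $\mathcal D_\theta$, with $a$ before $a'$. Joining their paths at $b$ gives a walk from $a$ to $a'$ whose interior follows $a'$. Hence $a\to a'$ is an edge, and $\mathcal D_\theta$ is perfect.

Under the last hypotheses, the path for an edge $a\to b$ lies in $\Gamma$. Its latest interior variable has two earlier neighbours on the path. These are adjacent in $\Gamma$, so that variable can be removed. Repeating this shows that $a$ and $b$ are adjacent in $\Gamma$. Being perfect, $\mathcal D_\theta$ then fits $\Gamma$. ∎

**Lemma 4** *Step 1 of* FillExchange *takes any DAG which fits $\Gamma$, connected or not, to a perfect DAG which fits $\Gamma$ in $m-2$ rounds. Steps 2 and 3 take any connected perfect DAG which fits $\Gamma$ to $\mathcal P$ in $m-1$ rounds.*

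*Proof.* All the orderings required exist by P6.

We claim that before iteration $i$ of step 1, $\mathcal D$ fits $\Gamma$, the DAG $\mathcal D[V_{i-1}]$ is perfect, and $v_i,\dots,v_m$ have their original parents. This is clear for $i=3$. Only edges inside $V_{i-1}$ have been changed, so $V_i$ has no outside parents and is a block. Within it only $v_i$ can have non-adjacent parents. By Lemma 2 the iteration is a round, and by Lemma 3 it preserves the claim. The final DAG is therefore perfect and fits $\Gamma$.

During steps 2 and 3, $\mathcal D$ stays connected and perfect and fits $\Gamma$, by Lemma 3. In iteration $i$ of step 2, let $b\in\Pi_{\mathcal P}(p_i)$ and take a shortest path from $p_i$ to $b$ in the skeleton of $\mathcal D$. Its interior variables are closer to $p_i$ than $b$ is. Each is therefore either listed after $b$ or not listed at all, and so follows $b$ in $\theta$. By Lemma 3, $p_i$ and $b$ become adjacent.

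Adjacencies are never lost, so after step 2 the only edge of $\Gamma$ which can be missing is $p_1-p_2$. Since $\mathcal D$ is connected, Lemma 3 supplies this edge in step 3. The result has skeleton $\Gamma$ and topological sort $\sigma$, so it is $\mathcal P$. ∎

The next lemma shows that a chain component cannot be connected up by way of the variables outside it. We allow additions, for use in Theorem 4.

**Lemma 5** *Assume the hypotheses of Theorem 2. In a sequence of reversals and additions from $\mathcal G$ to $\mathcal H$, no reversal changes the connected components of the subgraph induced on any chain component of $\mathcal H$.*

*Proof.* Every skeleton in the sequence contains that of $\mathcal G$ and is contained in that of $\mathcal H$. We show by backward induction that each DAG $\mathcal K$ in the sequence satisfies:

$(*)$ $\mathcal K$ contains every compelled edge of $\mathcal H$, and $\mathcal K[\tau]$ fits $\Gamma_\tau$ for every $\tau$.

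This holds for $\mathcal H$. Suppose it holds for $\mathcal K$, and let $\mathcal K^-$ be the preceding DAG. An added edge joins variables which are non-adjacent in $\mathcal G$, so it is not a compelled edge. In the case of an addition, $(*)$ therefore passes to $\mathcal K^-$.

Suppose instead that $x\to y$ was reversed, so that $y\to x$ is covered in $\mathcal K$. Let $y\in\tau$ and $x\in\tau'$. We claim that $\tau=\tau'$.

Otherwise $y\to x$ is a compelled edge of $\mathcal H$, by $(*)$. The family of $y$ in $\mathcal K$ is $\Pi(\tau)\cup S$, where $S$ is a clique of $\Gamma_\tau$ containing $y$. This family equals $\Pi_{\mathcal K}(x)$, and it avoids $\tau'$ because $\tau$ precedes $\tau'$. Hence

$$\Pi(\tau')=\Pi(\tau)\cup S.$$

In $\mathcal H$, redirect $\Gamma_\tau$ along a perfect ordering which begins with $S$ and has $y$ last within $S$. Redirect $\Gamma_{\tau'}$ along a perfect ordering beginning with $x$. By P5 and P6 this gives a DAG equivalent to $\mathcal H$ in which $y\to x$ is covered. By P3 the edge is not compelled, and this contradiction proves the claim.

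The reversal thus changed the direction of no compelled edge. It did not create one either, since their ends are adjacent throughout the sequence. The families of $x$ and $y$ in $\mathcal K^-$ are contained in the family of $x$ in $\mathcal K$, and the other families are unchanged. So $(*)$ holds for $\mathcal K^-$.

Finally, such a reversal changes no induced subgraph on a chain component other than $\tau$. Within $\tau$, each new edge joins one of $x,y$ to a neighbour of the other, so the connected components are unchanged. ∎

**Proof of Theorem 2.** Each $\mathcal H[\tau]$ is connected, so necessity follows from Theorem 1 and Lemma 5.

For sufficiency, each $\tau$ is a block of $\mathcal G$ by P2 and P5, and this remains true as edges inside chain components are changed. Also $\mathcal G[\tau]$ fits $\Gamma_\tau$, since two parents in $\mathcal G[\tau]$ which are non-adjacent in $\Gamma_\tau$ would by P2 give a v-structure in the perfect DAG $\mathcal H[\tau]$.

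Apply *FillExchange*$(\mathcal G[\tau],\mathcal H[\tau])$ for each $\tau$ with $|\tau|\ge2$ in turn. By Lemmas 2 and 4 this reaches $\mathcal H$ in $\sum_{|\tau|\geq 2}(2|\tau|-3)\le2n-3$ rounds. ∎

**Proof of Theorem 3.** By Lemma 3 every member of $\mathcal M^*(\mathcal G)$ is perfect. It is also an I-map with the same connected components.

Conversely, let $\mathcal H$ have these properties. By P2 and P6 it has no compelled edges, so its chain components are its connected components. The preceding proof applies with step 1 omitted, and uses at most $\sum_\tau(|\tau|-1)\le n-1$ rounds.

For the lower bound, let $\mathcal G$ be the star with edges from $x$ to $a,b_1,\dots,b_{n-2}$, and let $\mathcal H$ also contain every edge $a\to b_i$. Then $\mathcal H\in\mathcal M^*(\mathcal G)$. In any sequence of rounds from $\mathcal G$ to $\mathcal H$, consider the round which makes $a$ and $b_i$ adjacent.

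Before that round, $x$ is the only neighbour of $b_i$. By Lemma 3, $x$ must follow both $a$ and $b_i$ in the new ordering, so $b_i$ becomes a parent of $x$. The result is perfect and the $b_j$ are pairwise non-adjacent, so this can happen for only one $i$ in each round. There are therefore $n-2$ such rounds. None of them produces $\mathcal H$, in which $x$ has no parents, so a further round is needed. ∎

## Appendix B

We prove the theorems of Section 4.

**Proof of Theorem 4.** An addition reduces the total number of connected components within the chain components by at most one. Together with Lemma 5 this gives the lower bound.

For the upper bound we work in each block $\tau$ with $|\tau|\ge2$ separately, using Lemma 2. By Lemma 4 and P4, reversals take $\mathcal G[\tau]$ to a perfect DAG $\mathcal D$ which fits $\Gamma_\tau$ and has $c_\tau$ components.

If $c_\tau>1$, choose an edge $a-b$ of $\Gamma_\tau$ joining two of these components. By P2, P3 and P6, covered reversals redirect $\mathcal D$ so that $b$ has no parents. Adding $a\to b$ then gives a perfect DAG which fits $\Gamma_\tau$ and has one component fewer. After $c_\tau-1$ such additions, Lemma 4 and P4 complete the sequence by reversals. ∎

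**Proof of Theorem 5.** Suppose some compelled edge $p\to t$ is not a bridge, and let $\tau$ be the chain component of $t$.

If $|\tau|\ge2$, form $\mathcal G$ from $\mathcal H$ by deleting all edges inside $\tau$. The connected components are unchanged, since $p$ is a parent of every member of $\tau$. By Theorem 2, $\mathcal H\notin\mathcal M^*(\mathcal G)$.

If $\tau=\{t\}$, form $\mathcal G$ by deleting $p\to t$, which again preserves the components. Suppose reversals take $\mathcal G$ to $\mathcal H$, and consider the one which makes $p$ and $t$ adjacent. All later reversals are covered, so its result is equivalent to $\mathcal H$ and contains $p\to t$. A created edge points into an end of the reversed edge, and the reversed edge is left covered. Thus $t$ lies on a reversible edge of $\mathcal H$, contradicting $\tau=\{t\}$. In both cases statement 1 fails.

Now suppose every compelled edge is a bridge, and let $\mathcal G$ be as in statement 1. The skeleton of $\mathcal G$ must contain every bridge of $\mathcal H$. A simple path in $\mathcal G$ between two members of a chain component $\tau$ cannot use a compelled edge, since all of $\tau$ lies on one side of that bridge. Hence $\mathcal G[\tau]$ is connected.

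By Theorem 2 it remains to show that each compelled edge $p\to t$ has the same direction in $\mathcal G$. We use induction on the position of the chain component of $t$ in the order of P5.

The edge lies in no triangle, so that component is $\{t\}$. Take a DAG equivalent to $\mathcal H$ in which $p$ has no parent in its own chain component. There $p\to t$ is not covered, so some $q\ne p$ is a parent of exactly one of $p$ and $t$. The edge from $q$ is compelled, and so belongs to the skeleton of $\mathcal G$. Since $p\to t$ lies in no triangle, $q$ is not adjacent in $\mathcal H$ to the other of $p$ and $t$.

If the edge is $q\to t$, then P2 gives $p\to t\leftarrow q$ in $\mathcal G$. If it is $q\to p$, then it is in $\mathcal G$ by induction, and by P2 the variable $p$ is not a collider on $q-p-t$. In either case $\mathcal G$ contains $p\to t$. ∎

**Proof of Theorem 6.** A list of orderings, one for each round, is a certificate which can be checked in polynomial time by P1. By Theorem 1 it need not have more than $\binom n2+1$ entries. So the problems are in NP.

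Let $\mathcal G$ and $\mathcal H$ be as in Section 4.2.3. Both are acyclic: after the tokens, the variables can be sorted by type as $x,u,z,w,y$ in $\mathcal G$ and as $u,x,w,y,z$ in $\mathcal H$, with the $z$ variables following $<$. Their size is linear in that of $\varphi$. Their degrees are bounded, because each $E_v$, each $C_e$ and each demand has at most three elements. Put

$$B_v=\{w_v,y_v\}\cup\{z_{e,v}:e\in E_v\}.$$

*A feasible allocation gives two rounds.* Let $f$ be feasible. Obtain $\mathcal K$ from $\mathcal G$ by reversing $x_e\to z_{e,f(e)}$ for every $e$. This is allowed, since the other parents of $z_{e,f(e)}$ are parentless. Both ends now hold $C_e\cup\{\alpha_{f(e)}\}$. The new adjacencies into $x_e$ satisfy case (ii) of Lemma 1 through $z_{e,f(e)}$, and those into $z_{e,f(e)}$ satisfy case (iii) through $x_e$. So $\mathcal K$ is a minimal I-map of $\mathcal G$.

Continue from $\mathcal K$ as follows.

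1. Reverse each covered edge $z_{e,f(e)}\to x_e$.
2. Reverse each $x_e\to u_e$. The variables $x_e$ and $u_e$ now have the parents they have in $\mathcal H$.
3. For each site $v$, write $z_1,\dots,z_s$ for the variables $z_{e,v}$ in the order $<$. No edge leaves $B_v$, so some topological sort ends with $z_1,\dots,z_s,w_v,y_v$. Reverse $z_s\to w_v,\dots,z_1\to w_v$, and then $z_s\to y_v,\dots,z_1\to y_v$. Each reversal exchanges two consecutive variables of the sort, and so is allowed.

In the first half of step 3, $w_v$ loses the $z_i$ as parents and gains all their parents. These are the $x_e$ with $e\in E_v$, together with tokens from $T_v$. By feasibility the tokens include all of $O_v$. Thus $w_v$ has the parents it has in $\mathcal H$.

In the second half, every parent of $z_i$ is already a parent of $y_v$ when $z_i\to y_v$ is reversed. So $y_v$ only loses $z_i$, while $z_i$ receives $y_v$ and the remaining parents of $y_v$. The result is $\mathcal H$, which is therefore an I-map of $\mathcal K$.

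We check by Lemma 1 that it is a minimal I-map of $\mathcal K$.

- All edges into $u_e$ and $y_v$ satisfy (i), as do $u_e\to x_e$ and $y_v\to z_{e,v}$.
- The other edges into $x_e$ satisfy (ii) through $u_e$.
- The other edges into $z_{e,v}$ satisfy (ii) through $y_v$.
- The edges into $w_v$ from the tokens $T_v\setminus O_v$ satisfy (i), and $x_e\to w_v$ satisfies (iii) through $z_{e,v}$.
- The edges into $w_v$ from a token $d\in O_v$ satisfy (iii) through $z_{e,v}$, where $e\in d$ and $f(e)=v$.

Hence $\mathcal H\in\mathcal M^2(\mathcal G)$.

Whether or not $\varphi$ is satisfiable, steps 2 and 3 can be applied directly to $\mathcal G$. They give $\mathcal H$ without the edges from $O_v$ to $w_v$. So $\mathcal H$ is always an I-map of $\mathcal G$.

*Any sequence of reversals gives a feasible allocation.* Fix a sequence of reversals from $\mathcal G$ to $\mathcal H$. Every adjacency appearing in it is present in $\mathcal H$.

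No reversal involves a token variable. Until the first such reversal, the two variables of each token are parentless and have the same children. That reversal would therefore make them adjacent, which they are not in $\mathcal H$.

Consequently each reversal pools the tokens of its two ends, and no token is ever lost. In particular a variable can only hold tokens which it holds in $\mathcal H$. Moreover, by the adjacencies of $\mathcal H$, a reversal with exactly one end in $B_v$ has as its other end some $x_e$ with $e\in E_v$. When such a reversal occurs we say that $v$ *uses* $e$.

The two sites $v,v'$ of an occurrence $e$ cannot both use it. Every member of $B_v$ holds $\alpha_v$ from the start. If $v$ used $e$ first, then $x_e$ would receive $\alpha_v$ and later pass it to a member of $B_{v'}$. No member of $B_{v'}$ holds $\alpha_v$ in $\mathcal H$.

Let $f(e)$ be the site which uses $e$, or either site if neither does. Consider a demand $d\in O_v$. Initially the only member of $B_v$ holding $d$ is $y_v$, which also holds $\beta_v$. At the end $w_v$ holds $d$ but not $\beta_v$.

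Take the first reversal after which some member of $B_v$ holds $d$ without $\beta_v$. That member is an end of the reversed edge. Just beforehand, neither end held $\beta_v$ and one of them held $d$. By the choice of the reversal, the end which held $d$ is outside $B_v$. It is therefore some $x_e$, and $v$ uses $e$. Since $x_e$ only holds tokens of $X_e$, we have $d\in C_e$. Thus $e\in d$ and $f(e)=v$, so $f$ is feasible.

By Theorem 1 and Section 4.2.2, for every $k\ge2$ we now have

$$\varphi\text{ satisfiable}\ \Rightarrow\ \mathcal H\in\mathcal M^2(\mathcal G)\ \Rightarrow\ \mathcal H\in\mathcal M^k(\mathcal G)\ \Rightarrow\ \mathcal H\in\mathcal M^*(\mathcal G)\ \Rightarrow\ \varphi\text{ satisfiable}.$$

All the problems in the theorem are therefore NP-hard. ∎
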